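# Where GeNGA Can Stop: Generic Square Models Have No Spurious Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized natural gradient ascent (GeNGA) remains defined when the Fisher information matrix is singular, but little is known about its behavior where the rank of that matrix drops. When a model has at least as many parameters as outputs, every spurious local maximum lies at a point where its Jacobian is rank deficient. Our first and main contribution concerns *square* models, which have as many parameters as outputs. For almost every analytic square model, every step size schedule with infinite sum, and almost every initial point, we prove that the iterates can converge only to an exact solution. They do not even remain near a spurious local maximum, however small the steps are. Our second contribution shows that this is sharp: the result fails for the pseudoinverse direction whenever the two dimensions differ. With extra parameters, a different choice of generalized natural gradient restores it. Our third contribution applies these results to natural policy gradient methods.

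## 1. Introduction

Natural gradient ascent (NGA; Amari, 1998) is usually applied to an objective that depends on $n$ parameters only through $m$ outputs, such as the logits of a policy or the predictions on a data set. Thomas (2014) observed that the metric tensor is often singular, and introduced GeNGA to cover this case. He gave examples of divergence, as well as sufficient conditions for convergence that restrict the metric. Those results leave open what happens near a typical point where the rank of the metric drops.

Such points determine whether the method can be trapped. Call a parameter vector a *solution* if the objective is stationary there as a function of the outputs. For least squares this means an exact fit, and for entropy-regularized reinforcement learning it means the globally optimal policy. At any other local maximum, the Jacobian of the outputs has rank less than $m$. Guarantees that NGA finds a solution, such as those of Zhang et al. (2019) and Cayci (2024) for wide networks, work by keeping the iterates away from these points.

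Our first contribution needs no such restriction:

> *Let $n=m$. For almost every analytic model, every step size schedule with infinite sum, and almost every initial point, NGA either converges to a solution or does not converge.*

Here "almost every model" means any given analytic model plus almost any quadratic perturbation, which may be arbitrarily small. Small perturbations do not remove nondegenerate spurious maxima, and these continue to trap ordinary gradient ascent. The statement is immediate for step sizes that are bounded below. Its content lies in small and vanishing steps, where one would expect NGA to behave like its flow, which does get stuck. We show that every non-solution has a neighborhood, independent of the step sizes, in which almost no sequence remains.

Our second contribution shows that the statement holds for the pseudoinverse direction *only* when $n=m$. In particular, a single extra parameter can create a robust trap. Thomas's null-space term matters here, since a suitable choice of it restores the statement for all $n>m$. Our third contribution gives the consequences for policy search.

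The closest result in form is that gradient descent avoids strict saddle points (Lee et al., 2016; see Muşat & Boumal, 2026, for vanishing steps). Those proofs use stable manifolds, whereas our update is unbounded near the points to be avoided. For least squares with $n=m$, NGA is the relaxed Newton method. With line searches or adaptive step control, that method can converge to singular non-solutions (Powell, 1970; Byrd et al., 2004; Kratzer, 2013). Smale (1976) passes through singularities in continuous time by reversing the direction of motion. Non-convergence is known for one-dimensional quadratics with a fixed relaxation factor (Billings et al., 1999; Orabona & D'Orazio, 2025). Our local analysis builds on the identity of Boole (1857), which says that $y\mapsto y-\alpha/y$ preserves Lebesgue measure.

Section 2 proves that NGA escapes from the simplest singularities. Section 3 gives a second escape mechanism that applies to all versions of GeNGA. Section 4 shows that the two mechanisms generically cover every non-solution, and states the converse. Section 5 treats policy search, Section 6 gives examples and proves the converse, and Section 7 concludes.

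## 2. Divergence of Natural Gradient Ascent at a Fold

We maximize $f:\mathbb R^n\to\mathbb R$ using a metric tensor $G$. Primes denote derivatives and $|\cdot|$ is the Euclidean norm. "Almost every" and "null" refer to Lebesgue measure.

**Assumption 1.** $f=\ell\circ\Phi$ and $G(x)=\Phi'(x)^\top g(\Phi(x))\,\Phi'(x)$, where the model $\Phi:\mathbb R^n\to\mathbb R^m$, the function $\ell:\mathbb R^m\to\mathbb R$, and the field $g$ of positive definite matrices on $\mathbb R^m$ are real analytic. •

If $g$ is the Fisher information matrix for the outputs, then $G$ is the Fisher information matrix for the parameters. Let
$$b(h):=g(h)^{-1}\nabla\ell(h).$$
We call $x$ a *solution* if $b(\Phi(x))=0$. When $\ell$ is concave, solutions are global maximizers of $f$. We call $x$ *regular* if $\Phi'(x)$ has rank $m$.

The generalized natural gradients of Thomas (2014) are the vectors $G^+\nabla f+(I-G^+G)v$, for $v\in\mathbb R^n$. These are the solutions $V$ of $GV=\nabla f$, and at a regular point this equation is equivalent to $\Phi'V=b(\Phi)$. So every GeNGA step from a regular point satisfies
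$$\Phi'(x_i)(x_{i+1}-x_i)=\alpha_i\,b(\Phi(x_i)).\tag{1}$$

**Assumption 2.** The step sizes $\alpha_i$ are positive and $\sum_i\alpha_i=\infty$. •

For the rest of this section let $n=m$. On regular points, the NGA update is
$$T_\alpha(x):=x+\alpha V(x),\qquad V=N/D,$$
where $D:=\det\Phi'$ and $N:=\operatorname{adj}(\Phi')\,b(\Phi)$ are analytic on $\mathbb R^n$.

Suppose that $\Phi'(x^*)$ has rank $n-1$, with right null vector $e$ and left null vector $u$. We call $x^*$ an *attracting fold* if
$$\big(u^\top b(\Phi(x^*))\big)\,\big(u^\top\Phi''(x^*)[e,e]\big)<0.\tag{2}$$
For example, (2) holds if $x^*$ is a nondegenerate local maximum of $f$ and not a solution. In that case we can take $u=\nabla\ell$, so that the first factor is positive and the second equals $e^\top\nabla^2f(x^*)e$.

At $x^*$ we have $\operatorname{adj}\Phi'=\kappa eu^\top$ with $\kappa\neq0$. By Jacobi's formula, $\nabla D^\top N$ equals $\kappa^2$ times the left side of (2). Along the flow $\dot x=V(x)$, the derivative of $D^2$ is $2\nabla D^\top N$. So near an attracting fold the flow runs into the singular set from both sides. The iteration, however, does not stay there.

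**Theorem 1.** Let Assumption 1 hold with $n=m$, and let $x^*$ be an attracting fold. There are $c,r_0>0$ with the following property. Let $U$ be the open ball of radius $r\le r_0$ about $x^*$, and let $\alpha_1,\dots,\alpha_k$ be any positive numbers. The set of $x_1$ for which $x_1,\dots,x_k$ are regular and $x_1,\dots,x_{k+1}\in U$ has volume at most
$$2\operatorname{vol}(U)\exp\Big(-\frac c{r^2}\sum_{i=1}^k\alpha_i\Big).$$

*Proof.* We construct a measure on $U$ that loses mass under every $T_\alpha$. Take $x^*=0$, and multiply $N$ and $D$ by a common constant so that $\nabla D(0)^\top N(0)=-1$. Let $\nu:=|N(0)|^2>0$. The constants below do not depend on $r$ or $\alpha$.

We first find the preimages of a point $y$. By the implicit function theorem, the equation
$$X+tN(X)=y$$
has a unique solution $X(t,y)$ near $0$ for small $(t,y)\in\mathbb C\times\mathbb C^n$. It is holomorphic, and real for real arguments. Let
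$$B:=I+tN'(X),\qquad \phi(t,y):=D(X(t,y)).$$
Then $\partial_t\phi=-\nabla D^\top B^{-1}N$, which equals $1$ at the origin. Fix $R>0$ so small that $|\partial_t\phi-1|\le\frac12$ and $|\det B-1|\le\frac12$ when $|t|,|y|\le R$. Since $\phi(0,y)=D(y)$,
$$|\phi(t,y)-t|\le\tfrac12|t|+C|y|.\tag{3}$$

For small $y$ and $\alpha$, (3) gives $|t\phi-\alpha-t^2|<R^2$ on the circle $|t|=R$. By Rouché's theorem, $t\phi-\alpha$ has exactly two zeros inside this circle. If $y$ is real and $\alpha>0$, this function is negative at $t=0$ and positive at $t=\pm R$. Its zeros $t_-<0<t_+$ are therefore real and simple.

The points $x_\pm:=X(t_\pm,y)$ satisfy $T_\alpha(x_\pm)=y$. At each of them $T_\alpha'=B-(t/\phi)N\nabla D^\top$, and so
$$\det T_\alpha'(x_\pm)=\det B\,\Big(1+\frac t\phi\,\partial_t\phi\Big)=\det B\;\frac{\partial_t(t\phi)}{\phi}.\tag{4}$$
This is positive because $t/\phi=t^2/\alpha$.

Next we sum over the two preimages. For a polynomial $\psi$, define
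$$S\psi(y,\alpha):=\frac1{2\pi\mathrm i}\oint_{|t|=R}\frac{\psi(X)\,\phi}{\det B\,(t\phi-\alpha)}\,dt.$$
For real $y$ and $\alpha>0$, the residue theorem and (4) give
$$S\psi(y,\alpha)=\sum_\pm\frac{\psi(x_\pm)}{|\det T'_\alpha(x_\pm)|}.\tag{5}$$
Although $T_\alpha$ has a pole, $S\psi$ is holomorphic near $(y,\alpha)=(0,0)$. At $\alpha=0$ the integrand is $\psi(X)/(t\det B)$, so $S\psi(y,0)=\psi(y)$. Hence
$$S\psi(y,\alpha)=\psi(y)+\alpha A_\psi(y,\alpha),$$
with $A_\psi$ holomorphic.

Let $q(x):=\sum_jx_j^2$. We have $X(t,0)=-tN(0)+O(t^2)$ and $\phi(t,0)=t+O(t^2)$, and by (3) $\phi(\cdot,0)$ vanishes only at $t=0$. So
$$A_q(0,0)=\frac1{2\pi\mathrm i}\oint_{|t|=R}\frac{q(X)}{t^2\phi\det B}\,dt=\nu.$$
Thus, for small real $y$ and $\alpha$,
$$A_q\ge\nu/2,\qquad |A_1|\le C_1.\tag{6}$$

Now let $r$ be small, and suppose that a regular point $x\in U$ has $y=T_\alpha(x)\in U$. Then $t:=\alpha/D(x)$ satisfies $|t|\,|N(x)|\le2r$, so $t=O(r)$. It follows that $\alpha=tD(x)\le C_2r^2$, and that $x=X(t,y)$ is one of the points $x_\pm$.

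For any $y\in U$ and $0<\alpha\le C_2r^2$, (3) gives $\alpha\ge t_\pm^2/2-Cr|t_\pm|$. So $t_\pm=O(r)$, and $|x_\pm|\le\Lambda r$ for a constant $\Lambda\geq1$. Let
$$\rho:=2\Lambda^2r^2-q.$$
This function lies in $[\Lambda^2r^2,2\Lambda^2r^2]$ on $U$ and at $x_\pm$. By (6), if $r_0$ is small enough,
$$S\rho(y,\alpha)\le\rho(y)+\alpha\Big(2C_1\Lambda^2r^2-\frac\nu2\Big)\le\rho(y)-\frac{\alpha\nu}4\le e^{-c\alpha/r^2}\rho(y),$$
where $c:=\nu/(8\Lambda^2)$.

Let $\mu$ be the measure on $U$ with density $\rho$. Both terms of (5) are positive when $\psi=\rho$, so discarding a preimage that lies outside $U$ only decreases the sum. The change of variables formula therefore gives, for measurable $E\subset U$,
$$\mu\big(U\cap T_\alpha^{-1}E\big)\le\int_ES\rho(y,\alpha)\,dy\le e^{-c\alpha/r^2}\mu(E).$$
If $\alpha>C_2r^2$, the left side is zero, so the outer inequality holds for all $\alpha>0$. Apply it $k$ times, starting from $E=U$, and use the fact that $\rho$ varies by at most a factor of two on $U$. □

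## 3. Generalized Natural Gradient Ascent at Other Singularities

Even generic models have singularities worse than folds, such as cusps and points where the rank drops by more than one. In this section we handle them without using a normal form. We allow any $n$ and $m$, and any choice of generalized natural gradient.

At a point $x$, write $M:=\Phi'(x)$, $K:=\ker M$, and $H:=\Phi''(x)$. For a symmetric matrix $Q$, let $H[Q]:=\sum_{j,k}Q_{jk}\,\partial_j\partial_k\Phi(x)$. We call a non-solution $x$ *balanced* if
$$\tau\,b(\Phi(x))+H[Q]=0\tag{7}$$
for some $\tau\ge0$ and some positive semidefinite $Q$ with range in $K$, not both zero. Since $b(\Phi(x))\ne0$, this forces $Q\neq0$.

The idea is that, by (1), each step pushes the outputs in the direction $b$. A sequence can stay in place only if second-order terms cancel this push, and only oscillations along $K$ can be large enough to do so. Bolte et al. (2023) study a first-order cancellation of a similar kind for subgradient methods.

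**Theorem 2.** Let Assumption 1 hold, and let $x^*$ be a non-solution that is not balanced. There are an open ball $U$ about $x^*$ and a constant $C$ such that any points $x_j,\dots,x_{k+1}\in U$ that satisfy (1) with nonnegative step sizes have $\sum_{i=j}^k\alpha_i\le C$.

*Proof.* Evaluate $M$, $K$, and $H$ at $x^*$, and let $b^*:=b(\Phi(x^*))$. Consider the vectors $\tau b^*+H[Q]$, with $\tau$ and $Q$ as above and $\tau+\operatorname{tr}Q=1$. They form a compact convex set that does not contain $0$. Separating it from $0$ gives $p\in\mathbb R^m$ such that
$$p^\top b^*>0\qquad\text{and}\qquad p^\top H[e,e]>0\ \text{ for all nonzero }e\in K.$$
By compactness of the unit sphere, there are $c_1,C_1>0$ such that, for all $\Delta\in\mathbb R^n$,
$$\tfrac12p^\top H[\Delta,\Delta]\ge c_1|\Delta|^2-C_1|M\Delta|^2.$$

Let $U$ have radius $r$. Suppose that $x$ and $x+\Delta$ lie in $U$, and that $\Phi'(x)\Delta=\alpha b(\Phi(x))$. The norm of this vector is both $O(\alpha)$ and $O(r)$. Hence
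$$|M\Delta|^2\le2|\Phi'(x)\Delta|^2+O(r^2)|\Delta|^2\le O(r)\,\alpha+O(r^2)|\Delta|^2.$$
By Taylor's theorem,
$$\begin{aligned}p^\top\big(\Phi(x+\Delta)-\Phi(x)\big)&=\alpha\,p^\top b(\Phi(x))+\tfrac12p^\top H[\Delta,\Delta]+O(r)|\Delta|^2\\&\ge\alpha\big(p^\top b^*-O(r)\big)+\big(c_1-O(r)\big)|\Delta|^2.\end{aligned}$$
For small $r$ this is at least $\alpha\,p^\top b^*/2$. The result follows by summing over the steps, since $p^\top\Phi$ is bounded on $U$. □

## 4. Convergence

We first state the main result under two conditions that can be checked for a given square model. We then show that both conditions are generic.

**Assumption 3.** Every balanced point is an attracting fold. •

**Assumption 4.** For every $\alpha>0$ there is a regular point at which $T_\alpha'$ is invertible. •

**Theorem 3.** Let $n=m$, let Assumptions 1–4 hold, and let the step sizes be fixed in advance. For almost every $x_1$, all iterates of NGA are regular, and if they converge then their limit is a solution. Moreover, every non-solution has a neighborhood $U$, independent of the step sizes, such that for almost every $x_1$ we have $x_i\notin U$ infinitely often.

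*Proof.* The functions $D$ and $D^{2n}\det T_\alpha'$ are analytic on $\mathbb R^n$, and by Assumption 4 neither is identically zero. So their zero sets are null. Away from these sets, $T_\alpha$ is a local diffeomorphism. Hence the preimage of a null set under $T_\alpha$ is null. By induction, all iterates are regular for almost every $x_1$.

Let $x^*$ be a non-solution. If it is balanced, take $U$ from Theorem 1, which applies by Assumption 3. Otherwise take $U$ from Theorem 2. For each $j$ we have $\sum_{i\ge j}\alpha_i=\infty$. So, in either case, the set of values of $x_j$ for which $x_j,x_{j+1},\dots$ are all regular and in $U$ is null. Pulling this set back to $x_1$, and taking the union over $j$, proves the last claim.

Countably many of these open balls cover the set of non-solutions. A sequence that converges to a non-solution eventually remains in one of them, so it starts in a null set. □

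Let $\mathcal P$ be the finite-dimensional space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most two.

**Theorem 4.** Let $n=m$, and let $\ell$, $g$, and $\Phi_0$ be as in Assumption 1. For almost every $P\in\mathcal P$, the model $\Phi=\Phi_0+P$ satisfies Assumptions 3 and 4. The conclusions of Theorem 3 then hold for every fixed schedule that satisfies Assumption 2.

*Proof.* For Assumption 3 we count dimensions, as in the proof of Thom's transversality theorem. For fixed $x$, the map
$$P\mapsto(h,M,H):=\big(\Phi(x),\Phi'(x),\Phi''(x)\big)$$
is an affine bijection, and it depends smoothly on $x$. We only consider $h$ in the open set where $b(h)\ne0$.

Suppose that a condition says the following: for some auxiliary data $\omega$, the pair $(M,H)$ lies in an affine subspace of codimension $k$ that depends smoothly on $(h,\omega)$. Suppose also that $(h,\omega)$ ranges over a manifold of dimension $m+j$. Then the triples $(x,P,\omega)$ that satisfy the condition form a manifold of dimension $n+\dim\mathcal P+j-k$. If
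$$k-j>n,\tag{8}$$
the projection of this manifold to $\mathcal P$ is null. So, for almost every $P$, the condition holds at no $x$. We use this to exclude three kinds of balanced point.

1. *Those with $\dim K=c\ge2$.* Let $\omega$ consist of the subspace $K$ and a unit vector $(\tau,Q)$, where $Q\ne0$ is symmetric with range in $K$. Then $j=c(n-c)+c(c+1)/2$. The equation $M|_K=0$ and (7) give $k=cn+n$. So $k-j=n+c(c-1)/2>n$.

2. *Those with $\dim K=1$ and $\tau=0$.* Let $\omega$ be a unit vector $e$, so that $j=n-1$. The equations $Me=0$ and $H[e,e]=0$ give $k=2n$. So $k-j=n+1$.

3. *Those with $\dim K=1$ and $b(h)$ in the range of $M$.* This requires $n\geq 2$. Let $\omega=(e,u,s)$, where $e$ and $u$ are unit vectors, $u\perp b(h)$, and $s\in\mathbb R$. Then $j=2n-2$. The equations $Me=0$ and $u^\top M=0$ together have codimension $2n-1$, and $H[e,e]=-sb(h)$ has codimension $n$. So $k-j=n+1$.

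At any remaining balanced point, $K$ is spanned by a vector $e$, we have $H[e,e]=-sb(h)$ with $s>0$, and the left null vector satisfies $u^\top b(h)\ne0$. The left side of (2) is then $-s(u^\top b(h))^2<0$. This proves Assumption 3.

For Assumption 4, the case $b\equiv0$ is trivial, because $T_\alpha$ is then the identity and the origin is regular for almost every $P$. Otherwise, it suffices to find two regular points $x$ and $\tilde x$ at which the matrices $V'$ have no common eigenvalue, since $-1/\alpha$ cannot then be an eigenvalue at both. For fixed $x$ and $\tilde x$, take the resultant of the two characteristic polynomials and multiply it by a high power of $D(x)D(\tilde x)$. The product is analytic on $\mathcal P$. So it is enough to find one $P$ for which two such points exist.

Choose $h$ with $b(h)\ne0$, and an invertible matrix $L$ with $L\mathbf 1=b(h)$, where $\mathbf 1$ is the vector of ones. Let
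$$P(x):=h-\Phi_0(0)+\frac1{2\epsilon^2}L\,(x_1^2,\dots,x_n^2)^\top,$$
where subscripts denote coordinates. The substitution $x=\epsilon y$ does not change the eigenvalues of $V'$. As $\epsilon\to0$, the model converges in $C^2$, on compact sets of $y$, to $h+\frac12L(y_1^2,\dots,y_n^2)^\top$. For this limit $V_j(y)=(1+O(|y|^2))/y_j$ with an analytic numerator, and so $V'(\sigma\mathbf 1)=-\sigma^{-2}I+O(1)$ as $\sigma\to0$. The spectra at $\sigma\mathbf 1$ and $2\sigma\mathbf 1$ are therefore disjoint for small $\sigma$, and they remain disjoint for small $\epsilon$. □

By Fubini's theorem, Theorem 4 covers almost every polynomial model of any given degree at least two. Solutions, unlike spurious maxima, do attract the iterates. At a regular solution where $\nabla^2\ell$ is negative definite, $V'=G^{-1}\nabla^2f$, so small steps are local contractions in the norm defined by $G$.

Theorem 3 requires the schedule to be fixed in advance. If we only ask about critical points of $f$, then we can allow adaptive step sizes, exceptional initial points, and some extra parameters.

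**Theorem 5.** Let $\ell$, $g$, and $\Phi_0$ be as in Assumption 1. Let $d:=n-m+1\ge1$, and suppose that $d(d+1)/2<m$. For almost every $P\in\mathcal P$, no GeNGA sequence of regular points for $\Phi_0+P$ that satisfies Assumption 2 converges to a critical point of $f$ other than a solution. This holds however the step sizes and the vectors $v$ are selected.

*Proof.* By Theorem 2, it suffices to show that no such critical point is balanced. We verify (8).

Criticality means that $M^\top\nabla\ell(h)=0$. This is $n$ equations, and it confines the range of $M$ to a space of dimension $m-1$. Hence $\dim K\ge d$.

If $\dim K>d$, let $\omega$ be a subspace of $K$ of dimension $d+1$. Then $j=(d+1)(m-2)$ and $k=n+(d+1)(m-1)$. If $\dim K=d$ and the point is balanced, let $\omega=(K,\tau,Q)$ as before. Then $j=d(m-1)+d(d+1)/2$ and $k=n+d(m-1)+m$. In both cases $k-j>n$. □

One might expect extra parameters to make the conclusion of Theorem 3 easier to obtain. For the usual direction, $G^+\nabla f$, the opposite is true.

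**Theorem 6.** Let $n\ne m$. There are $\ell$, $g$, and $\Phi_0$ as in Assumption 1, and a schedule with $\sum_i\alpha_i=\infty$ and $\sum_i\alpha_i^2<\infty$, such that the following holds for all sufficiently small $P\in\mathcal P$. From a nonempty open set of initial points, GeNGA with $v=0$, applied to $\Phi_0+P$, converges to a point that is neither a solution nor a global maximizer.

*Proof.* Section 6.2 treats $n<m$ and Section 6.3 treats $n>m$. □

When $n>m$ there are other directions of steepest ascent, and we can select one by the extended Jacobian technique from robotics (Baillieul, 1985). Given $\Psi:\mathbb R^n\to\mathbb R^{n-m}$, let $V_\Psi$ solve
$$\Phi'V_\Psi=b(\Phi),\qquad\Psi'V_\Psi=0.$$
Wherever this square system is nonsingular, $V_\Psi$ is a generalized natural gradient of $f$.

**Corollary 1.** Let $n>m$, and let $\ell$, $g$, and $\Phi_0$ be as in Assumption 1. For almost every pair $(P,\Psi)$ of polynomial maps of degree at most two, and every fixed schedule that satisfies Assumption 2, the conclusions of Theorem 3 hold for GeNGA on $\Phi_0+P$ with the direction $V_\Psi$.

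*Proof.* Apply Theorem 4 to the square model $(\Phi_0,0)$, the function $(h,\tilde h)\mapsto\ell(h)$, and the metric $\operatorname{diag}(g,I)$. The perturbed model is $(\Phi_0+P,\Psi)$. Its NGA direction is $V_\Psi$, and its solutions are those of $\Phi_0+P$. □

## 5. Generalized Natural Policy Gradient Methods

Consider a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, discount $\gamma<1$, and an initial distribution with full support. In each state, fix the logit of one action at zero. The remaining $m=|\mathcal S|(|\mathcal A|-1)$ logits $h$ define a softmax policy $\pi$. For $\lambda\ge0$, let
$$\ell(h):=\mathbb E\sum_{t\ge0}\gamma^t\big(r_t-\lambda\log\pi(a_t|s_t)\big).$$
A policy parameterization is a map $h=\Phi(\theta)$, and the objective is $J=\ell\circ\Phi$.

Let $d^\pi$ be the discounted state distribution. Let $g$ be block diagonal, with blocks $d^\pi(s)\big(\operatorname{diag}\pi_s-\pi_s\pi_s^\top\big)$, where $\pi_s$ lists the probabilities of the actions with free logits. Then $g$ is positive definite, $G$ is the average Fisher information matrix, and Assumption 1 holds for any analytic $\Phi$.

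For tabular parameterizations, natural policy gradient methods are known to approach the optimal value (Agarwal et al., 2021; Cen et al., 2022). A nonlinear parameterization can introduce spurious local maxima. Generically, it introduces no spurious limits.

**Corollary 2.** Let $n=m$ and let $\Phi_0$ be analytic. For almost every $P\in\mathcal P$, every fixed schedule that satisfies Assumption 2, and almost every $\theta_1$, the natural policy gradient iterates for $\Phi_0+P$ have the following properties.

1. If $\lambda>0$ and $\theta_i$ converges, then the limiting policy is optimal among *all* policies for the regularized objective.
2. If $\lambda=0$ and not all policies have the same value, then $\theta_i$ does not converge in $\mathbb R^n$.

The same holds for $n>m$ with the directions of Corollary 1.

*Proof.* By Theorem 4 and Corollary 1, it suffices to identify the zeros of $\nabla\ell$. Let $v^\pi$ be the regularized value function, and let
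$$q^\pi(s,a):=r(s,a)+\gamma\,\mathbb E[v^\pi(s')\mid s,a],\qquad A^\pi:=q^\pi-\lambda\log\pi-v^\pi.$$
The policy gradient formula gives
$$\frac{\partial\ell}{\partial h(s,a)}=\frac{d^\pi(s)\,\pi(a|s)\,A^\pi(s,a)}{1-\gamma}.$$
Also $\sum_a\pi(a|s)A^\pi(s,a)=0$, which accounts for the action with the fixed logit. So $\nabla\ell=0$ implies $A^\pi\equiv0$.

If $\lambda>0$, this says that $\pi\propto e^{q^\pi/\lambda}$ and $v^\pi=\lambda\log\sum_ae^{q^\pi/\lambda}$. This is the regularized Bellman optimality equation. Its unique solution is the optimal value function, and the associated softmax policy is optimal (Geist et al., 2019).

If $\lambda=0$, then $q^\pi(s,a)=v^\pi(s)$ for all $s$ and $a$. So $v^\pi$ solves the Bellman equation of every policy, and all policies have the same value. □

The second statement does not prevent the *policies* from converging while the parameters tend to infinity, as happens in the tabular case.

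## 6. Examples

In the first three examples, $\ell(h)=-\frac12|h|^2$ and $g=I$, so that $b(h)=-h$. Here $G$ is the Fisher information matrix of a Gaussian with mean $\Phi(x)$ and identity covariance.

### 6.1. Escape from a Spurious Maximum by Theorem 3

Take the classical cubic $\Phi(x)=x^3-2x+2$. It has one real root, and $f$ has a spurious local maximum at $\sqrt{2/3}$. This maximum attracts ordinary gradient ascent with small steps, and the natural gradient flow reaches it in finite time from nearby points.

The singular points are $\pm\sqrt{2/3}$, and $b(\Phi)<0$ at both. Since $\Phi''=6x$, only $\sqrt{2/3}$ is balanced, and it satisfies (2). Assumption 4 holds because $V$ has a pole. So, for every fixed schedule with infinite sum, almost no NGA sequence remains near the spurious maximum.

Theorem 3 cannot be strengthened to assert convergence. With $\alpha_i\equiv1$, this example has the well-known attracting cycle $0\mapsto1\mapsto0$.

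### 6.2. A Trap with Fewer Parameters than Outputs

For $n<m$, let
$$\Phi_0(x):=\big(\sin x_1,\,x_2,\dots,x_n,\ 1-(x_1/\pi)^4,\ 0,\dots,0\big),$$
where subscripts denote coordinates. For $P=0$ we have $f(0)=-\frac12$ and $f(\pi,0,\dots,0)=0$. Near the origin, $V=G^{-1}\nabla f$ is analytic, with $V(0)=0$ and $V'(0)=-I$.

For small $P$, $V$ has a zero $x^*$ near the origin, and $\|V'+I\|\le\frac12$ on a ball about $x^*$. With $\alpha_i=1/i$, step $i$ multiplies the distance to $x^*$ by at most $1-\alpha_i/2$. So every sequence that starts in this ball converges to $x^*$, which is not a global maximizer.

### 6.3. A Trap with More Parameters than Outputs

Let $d:=n-m+1\ge2$ and write $x=(y,z)\in\mathbb R^d\times\mathbb R^{m-1}$. Let
$$\Phi_0(y,z):=\big(-1-\tfrac12y^\top A_0y+y_1^4,\ z\big),\qquad A_0:=\operatorname{diag}(1,6,2,\dots,2).$$
The origin is a local maximum with $f=-\frac12$, and solutions with $f=0$ exist. We show that suitably rescaled iterates have an attracting cycle.

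**The cycle.** Define $F_\xi(Y):=Y-\xi A_0Y/|Y|^2$. With $t=\xi/|Y|^2$,
$$F_\xi(Y)=(I-tA_0)Y,\qquad F'_\xi(Y)=I-tA_0+\frac{2tA_0YY^\top}{|Y|^2}.$$
Let $t_1=\frac13$ and $t_2=\frac12$, and let $t_3,t_4>0$ be the roots of $4t^2-19t+3$. Starting from $Y^0:=(\sqrt3,\sqrt2,0,\dots,0)$, set
$$Y^k:=(I-t_kA_0)Y^{k-1},\qquad\xi_k:=t_k|Y^{k-1}|^2,\qquad k=1,\dots,4.$$
The first two steps together multiply the first two coordinates by $\frac13$ and $2$. The last two multiply them by $-3$ and $-\frac12$. So $Y^4=-Y^0$. Since each $F_\xi$ is odd, applying the four maps twice returns to $Y^0$.

The derivatives along this orbit are block diagonal. On the first two coordinates,
$$F'_{\xi_2}(Y^1)\,F'_{\xi_1}(Y^0)=\frac1{10}\begin{bmatrix}9&-2\sqrt6\\-12\sqrt6&16\end{bmatrix}\cdot\frac1{15}\begin{bmatrix}16&2\sqrt6\\12\sqrt6&9\end{bmatrix}=0.$$
On the other coordinates, $F'_{\xi_2}(Y^1)$ acts as $1-2t_2=0$. So the eight-step map fixes $Y^0$ and has derivative zero there.

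We use blocks of eight steps. In block $k$, the step sizes are $\beta_k\xi_1,\dots,\beta_k\xi_4$, taken twice, where $\beta_k:=1/(k+k_0)$ and $k_0$ is a large constant. These step sizes have infinite sum and summable squares.

**Coordinates.** Let $M=\Phi'(x)$. At $(x,P)=(0,0)$ we have $MM^\top=\operatorname{diag}(0,I)$. Nearby, the smallest eigenvalue is simple and has an analytic unit eigenvector $u$, which we take to be the first coordinate vector at $(0,0)$. Let $w:=M^\top u$, so that this eigenvalue is $|w|^2$. When $w\ne0$,
$$G^+\nabla f=M^\top(MM^\top)^{-1}b=(u^\top b)\frac{w}{|w|^2}+O(1),$$
where $b=b(\Phi(x))$.

The vector $w$ lies in the orthogonal complement of $M^\top(u^\perp)$, which has dimension $d$. Let the columns of $E$ be an analytic orthonormal basis of this complement, equal to the first $d$ coordinate vectors at $(0,0)$. Put
$$W:=E^\top w,\qquad\zeta:=(\Phi_2,\dots,\Phi_m).$$
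For $P=0$, the linear part of $(W,\zeta)$ at the origin is $(-A_0y,z)$. So, for all small $P$, the pair $(W,\zeta)$ gives coordinates on a fixed neighborhood of the origin. If $m=1$, the variable $\zeta$ is absent. Let $A(\zeta)$ be the value of $-(u^\top b)W'E$ at the point with coordinates $(0,\zeta)$. It is analytic in $(\zeta,P)$ and equals $A_0$ at $(0,0)$.

Write $W=\sqrt\beta\,Y$, with $Y$ in a compact subset of $\mathbb R^d\setminus\{0\}$. A step of size $\beta\xi$ moves $x$ by
$$\Delta=\sqrt\beta\,\xi\,(u^\top b)\frac{EY}{|Y|^2}+O(\beta).$$
By Taylor's theorem and (1), and because $\zeta$ is a polynomial of degree at most two,
$$Y\mapsto Y-\xi\frac{A(\zeta)Y}{|Y|^2}+O(\sqrt\beta),\qquad\zeta\mapsto\zeta-\beta\xi\zeta+\tfrac12\zeta''[\Delta,\Delta].$$
Notice that $\zeta''=0$ when $P=0$.

Let $(\sqrt{\beta_k}\,Y_k,\zeta_k)$ be the coordinates at the start of block $k$. Compose the eight steps and use $\beta_k/\beta_{k+1}=1+O(\beta_k)$. For $(Y_k,\zeta_k,P)$ near $(Y^0,0,0)$, we obtain, uniformly,
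$$\begin{aligned}Y_{k+1}&=F(\zeta_k,Y_k)+O(\sqrt{\beta_k}),\\ \zeta_{k+1}&=\zeta_k+\beta_k\big(-s\zeta_k+\Gamma(\zeta_k,Y_k)\big)+O(\beta_k^{3/2}),\end{aligned}\tag{9}$$
where $s:=2(\xi_1+\dots+\xi_4)$, and $F$ and $\Gamma$ are analytic in $(\zeta,Y,P)$. When $P=0$, $\Gamma$ vanishes and $F(0,\cdot)$ is the eight-step map above.

**Convergence.** Choose a small $\delta>0$, and then a small $\eta>0$ and a bound on $P$, so that the following holds. For $|\zeta|\le\eta$, the map $F(\zeta,\cdot)$ is a $\frac12$-contraction from the ball $|Y-Y^0|\le\delta$ into the concentric ball of radius $\delta/2$. Its fixed point $Y^*(\zeta)$ is Lipschitz in $\zeta$, uniformly in $P$.

Reduce the bound on $P$ so that $|\Gamma|\le s\eta/2$ on this region, and so that $\zeta\mapsto\Gamma(\zeta,Y^*(\zeta))/s$ is a $\frac12$-contraction. Let $\zeta^*$ be its fixed point.

For large $k_0$, the region $\{|Y-Y^0|\le\delta,\ |\zeta|\le\eta\}$ is invariant under (9). Within it,
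$$|Y_{k+1}-Y^*(\zeta_{k+1})|\le\tfrac12|Y_k-Y^*(\zeta_k)|+O(\sqrt{\beta_k}),$$
so the left side tends to zero. The second line of (9) then gives
$$|\zeta_{k+1}-\zeta^*|\le(1-s\beta_k/2)\,|\zeta_k-\zeta^*|+o(\beta_k).$$
Since $\sum_k\beta_k=\infty$, we have $\zeta_k\to\zeta^*$. Also $W\to0$ and the steps tend to zero. So, from every initial point in this region, the iterates converge to the point with coordinates $(0,\zeta^*)$. There $\Phi_1$ is close to $-1$, while $\sup f$ is close to $0$. This completes the proof of Theorem 6.

If $d(d+1)/2<m$, then by Theorem 5 this limit is, for almost every small $P$, not even a critical point of $f$. So the premature convergence that Thomas (2014, Section 6.3) produced with a hand-designed metric also occurs with a Fisher information matrix.

### 6.4. Divergence of NGA for Policy Search under Every Schedule

Consider a bandit with two actions whose rewards are $1$ and $0$, and let the first action have logit $-\theta^2/2$. Then $J(\theta)=1/(1+e^{\theta^2/2})$. Ordinary gradient ascent multiplies $\theta_i$ by $1-\alpha_iJ(1-J)$. So, under Assumption 2 with $\alpha_i\le1$, it converges to the global maximum $\theta=0$ from every initial point.

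Here $b\equiv1$, and NGA is Boole's map:
$$\theta_{i+1}=\theta_i-\alpha_i/\theta_i.$$
This map sends the centered Cauchy distribution with scale $s$ to the one with scale $s+\alpha_i/s$ (Letac, 1977). To verify this, apply Poisson's formula at $z=\mathrm is$ to $e^{\mathrm ik(z-\alpha_i/z)}$, which is bounded and holomorphic on the upper half-plane for $k\ge0$.

So, if $\theta_1$ is centered Cauchy, then $\theta_i$ is centered Cauchy with squared scale at least $2\sum_{j<i}\alpha_j$. Hence $|\theta_i|\to\infty$ in probability. By absolute continuity, the same holds whenever $\theta_1$ has a density. Thus $J(\theta_i)$ converges in probability to its *infimum*. The example of Thomas (2014, Section 6.5) diverges for one schedule with large early steps. This one diverges for every schedule that satisfies Assumption 2.

## 7. Conclusion and Future Work

On a generic square model, NGA almost never stops at a non-solution, whichever schedule with infinite sum is fixed in advance. Most non-solutions cannot hold the iterates because the second-order terms cannot cancel the natural gradient. The rest are folds, from which volume escapes at a rate that does not depend on the size of the steps. The pseudoinverse direction loses this property when the numbers of parameters and outputs differ, and with extra parameters another generalized natural gradient recovers it.

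These results restrict the possible limits, but they do not show that a limit exists, and Sections 6.1 and 6.4 show that it need not. They concern exact, undamped natural gradients. Models with exact symmetries, such as unperturbed neural networks, need not satisfy Assumption 3, and it would be valuable to extend Theorem 1 to their singularities. We also do not know whether the trap in Section 6.3 can be built with a monotone schedule.

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98), 2021.

Amari, S. Natural gradient works efficiently in learning. *Neural Computation*, 10:251–276, 1998.

Baillieul, J. Kinematic programming alternatives for redundant manipulators. In *IEEE International Conference on Robotics and Automation*, 1985.

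Billings, L., Curry, J. H., and Robins, V. Chaos in relaxed Newton's method: The quadratic case. In *Contemporary Mathematics*, pp. 63–70. American Mathematical Society, 1999.

Bolte, J., Pauwels, E., and Ríos-Zertuche, R. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. *Journal of the European Mathematical Society*, 25, 2023.

Boole, G. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Philosophical Transactions of the Royal Society of London*, 147:745–803, 1857.

Byrd, R. H., Marazzi, M., and Nocedal, J. On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, 99:127–148, 2004.

Cayci, S. A Riemannian optimization perspective of the Gauss-Newton method for feedforward neural networks. arXiv:2412.14031, 2024.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70(4), 2022.

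Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. In *International Conference on Machine Learning*, 2019.

Kratzer, M. Stepsize control for Newton's method in the presence of singularities. arXiv:1307.8411, 2013.

Lee, J. D., Simchowitz, M., Jordan, M. I., and Recht, B. Gradient descent only converges to minimizers. In *Conference on Learning Theory*, 2016.

Letac, G. Which functions preserve Cauchy laws? *Proceedings of the American Mathematical Society*, 67:277–286, 1977.

Muşat, A.-A. and Boumal, N. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

Orabona, F. and D'Orazio, R. New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219, 2025.

Powell, M. J. D. A hybrid method for nonlinear equations. In *Numerical Methods for Nonlinear Algebraic Equations*, pp. 87–114. Gordon and Breach, 1970.

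Smale, S. A convergent process of price adjustment and global Newton methods. *Journal of Mathematical Economics*, 3:107–120, 1976.

Thomas, P. S. GeNGA: A generalization of natural gradient ascent with positive and negative convergence results. In *International Conference on Machine Learning*, 2014.

Zhang, G., Martens, J., and Grosse, R. Fast convergence of natural gradient descent for overparameterized neural networks. In *Advances in Neural Information Processing Systems*, 2019.
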